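# A Critical Horizon for Variance Reduction in Particle Filters for Poisson Populations

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how long variance reduction can improve the convergence exponent of a particle filter for a fixed number of independent Poisson populations. The populations are counted with additive noise from a class that includes power-law and Laplace distributions. The filters have $N$ equally weighted particles and unbiased sampling steps with arbitrary dependence, and errors are averaged over the observations. For an explicit $T_*$ and horizons $T=N^{o(1)}$ with $T/T_*\to\lambda$, the smallest achievable mean square error, maximized over times up to $T$ and bounded test functions, is $N^{-\max(2-\lambda,1)+o(1)}$. Stratification attains it. For $\lambda>1$, the smallest excess risk of the particle mean, maximized over the same times, is also $N^{-1+o(1)}$.

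## I. INTRODUCTION

A particle filter with independent sampling has mean square error (MSE) of order $1/N$ [2], and much work has gone into lowering this error through dependence between samples. Maginnis, West and Dullerud [1] used antithetic and stratified predictions for tau-leaping systems and proved almost sure convergence in one dimension. Their first example is a room with Poisson arrivals, counted with quartic power-law noise. There they observed a more than tenfold reduction of the MSE in excess of the Bayesian limit. We ask how much any unbiased sampler, used in both prediction and resampling, could achieve in this model.

At a fixed time, the Monte Carlo rate can be beaten. Sequential quasi-Monte Carlo (SQMC) has MSE $o(1/N)$ under regularity conditions [5]. A variant gains a power of $N$, with time-dependent constants [6], and related methods work well for tau-leaping [7]. Over long horizons, Gerber [8] bounds the error of SQMC for a Gaussian model with all observations zero. Del Moral and Gerber [9] show that local errors grow by at most a logarithmic factor, under conditions that restrict the observation record. The closest lower bounds concern one step of ordered resampling [6], independent predictions [8], or the number of particles that myopic methods need on constructed instances [10]. We know of no earlier result giving the optimal exponent over all unbiased samplers as a function of the horizon.

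We find this exponent for equally weighted filters, bounded test functions and horizons $N^{o(1)}$, in a family of room models containing that of [1]. It falls linearly from 2 to 1, and reaches 1 at a critical horizon $T_*$. In the example of [1],

$$T_*\sim\frac{\log N}{4\log\log N}.$$

The same horizon separates possible from impossible polynomial gains in the excess risk measured in [1]. The lower bound comes from rare observation records, which matter because the error is averaged over the data.

Section II defines the filters and the model. Section III proves the upper bound. Section IV proves the matching lower bound and shows that the barrier at $1/N$ persists at late times. Section V concludes.

## II. PRELIMINARIES

### A. Optimal Filtering

Let $X_t$ be a Markov chain on $\mathbb Z^D$ with kernel $K$ and $X_0=0$. The observations $Y_t$ are discrete, with positive likelihoods $g_t(x)=g(Y_t|x)$. Write $\nu(\varphi)=\sum_x\nu(x)\varphi(x)$. The optimal predictor and filter satisfy

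$$\eta_t=\pi_{t-1}K,\qquad \pi_t(x)=g_t(x)\eta_t(x)/\eta_t(g_t).$$

The probability of the record up to time $t$ is $Z_t=\prod_{u\le t}\eta_u(g_u)$.

### B. Particle Filtering

A *fair filter* starts from $\pi_0^N=\delta_0$ and draws $\eta_1^N,\pi_1^N,\eta_2^N,\dots$ in turn. Each measure is an average of $N$ Dirac masses. Its law may depend in any way on the model, the earlier measures and the observations so far. Its conditional mean must be

$$\pi_{t-1}^NK\ \text{ for }\eta_t^N,\qquad g_t\eta_t^N/\eta_t^N(g_t)\ \text{ for }\pi_t^N. \tag{1}$$

This class contains the filters of [1], provided distinct event channels use independent permutations. It also contains the bootstrap filter with any unbiased resampling scheme, and SQMC with scrambled points and proposal $K$.

Fix a record, and put $Z_t^N=\prod_{u\le t}\eta_u^N(g_u)$ and $L_t=\prod_{u\le t}g_u(X_u)$. Iterating (1) gives the standard identities [11]

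$$\mathbb E[Z_{t-1}^N\eta_t^N(\varphi)]=\mathbb E[L_{t-1}\varphi(X_t)],\qquad \mathbb E[Z_t^N\pi_t^N(\varphi)]=\mathbb E[L_t\varphi(X_t)] \tag{2}$$

for $\varphi\ge0$. On the right, $X$ is the unconditioned chain. These identities also hold conditionally from any time $s$, with the chain started from $\pi_s^N$.

Let $m_t$ and $m_t^N$ be the means of $\pi_t$ and $\pi_t^N$. Averaging over both the observations and the algorithm, define

$$\mathcal E_t=\sup_{|\varphi|\le1}\mathbb E\big(\pi_t^N(\varphi)-\pi_t(\varphi)\big)^2,\qquad \mathcal R_t=\mathbb E\|m_t^N-m_t\|^2.$$

By orthogonality, $\mathcal R_t=\mathbb E\|X_t-m_t^N\|^2-\mathbb E\|X_t-m_t\|^2$, the excess risk studied in [1]. Giving $\varphi$ independent random signs shows that

$$\mathcal E_t\ge\mathbb E\sum_x\big(\pi_t^N(x)-\pi_t(x)\big)^2. \tag{3}$$

### C. The Room Model

There are $D$ rooms, with $D$ fixed. Each receives an independent $\mathrm{Pois}(1)$ number of arrivals per step. The likelihood is $g(y|x)=\prod_iq(y_i-x_i)$, where $q$ is a probability mass function on $\mathbb Z$ satisfying

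$$C_0^{-1}e^{-V(|z|)}\le q(z)\le C_0e^{-V(|z|)}. \tag{4}$$

Here $C_0\ge1$, and $V$ is continuous, concave and nondecreasing, with $V(0)=0$. Thus $V$ is unbounded and subadditive, and $V(cz)\ge cV(z)$ for $0\le c\le1$. The example of [1] has $D=1$ and $V(z)=4\log(1+z)$.

Put $\ell=\log N$, let $r$ solve $Dr\log V(r)=\ell$, and define

$$v=V(r),\qquad w=\log v,\qquad \theta=w-3\log w,\qquad T_*=\frac{\ell}{Dv}=\frac{rw}{v}.$$

As $N\to\infty$, the quantities $r,v,w$ diverge, and $v\le V(1)r$. Consequently

$$T_*\to\infty,\qquad r+v+w^2T_*=o(\ell),\qquad \theta Dr\sim\ell.$$

Since $e^\theta=v/w^3$, we also have

$$\mathbb E\,e^{\theta\,\mathrm{Pois}(n)}\le e^r=N^{o(1)}\qquad\text{for }n\le w^2T_*. \tag{5}$$

Throughout, $N$ is large, and *negligible* means smaller than every fixed power of $1/N$.

## III. THE FULLY STRATIFIED PARTICLE FILTER

Enumerate $\mathbb Z^D$. Given a measure $\nu$, divide $[0,1)$ into consecutive intervals of lengths $\nu(x)$. Draw an independent uniform point in each stratum $[(i-1)/N,i/N)$, and let $\nu^N$ be the empirical measure of the corresponding states. This is stratified sampling [1], [3]; rounding of masses state by state also appears in [4]. The *fully stratified filter* uses this map in both steps of (1).

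**Lemma 1:** For bounded $\varphi$,

$$\operatorname{Var}\nu^N(\varphi)\le N^{-2}\sum_x\min\{N\nu(x),2\}\,\varphi(x)^2.$$

*Proof:* A stratum lying in one interval contributes no variance. For each remaining stratum, bound the variance by the second moment. At most two of these strata can select $x$, and their probabilities of doing so sum to at most $N\nu(x)$. ∎

### A. Mean Square Convergence

The next lemma holds for any model of Section II-A. It uses the martingale decomposition of the unnormalized filter [11].

Fix a horizon $T$. Let $P_x(y')$ be the probability of an observation string $y'$ given the current state $x$. The string may start at the current time or the next, and has length at most $T$. Define

$$A(x,x')=\sup_{y'}\frac{P_x(y')}{P_{x'}(y')},\qquad A_\nu(x)=\min\Big\{\frac1{\nu(x)},\ \sum_{x'}\nu(x')A(x,x')\Big\}.$$

For a finite set $S$, put $e_S=\max_{u\le T}\mathbb P(X_u\notin S)$ and

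$$\Lambda=\max_{u\le T}\ \max_{\nu\in\{\eta_u,\pi_u\}}\mathbb E\sum_{x\in S,\ \nu(x)>0}\min\{N\nu(x),1\}A_\nu(x).$$

In particular, $\Lambda\le N|S|$.

**Lemma 2:** The fully stratified filter satisfies $\max_{t\le T}\mathcal E_t\le CT^2(\Lambda N^{-2}+e_S)$, where $C$ is an absolute constant.

*Proof:* Fix a record, a time $t\le T$ and $|\varphi|\le1$. List $\eta_1,\pi_1,\dots,\eta_t,\pi_t$ as $\nu_1,\dots,\nu_{2t}$. Let $\nu_n^N$ be the corresponding particle measure and $\bar\nu_n$ its conditional mean (1). The ratio $W_n=Z^N_{\lfloor n/2\rfloor}/Z_{\lfloor n/2\rfloor}$ is known before draw $n$, and (2) gives $\mathbb E[W_n\bar\nu_n]=\nu_n$.

Let $y'$ consist of the observations up to time $t$ that $\nu_n$ has not used. Put

$$h_n(x)=\frac{P_x(y')}{\sum_{x'}\nu_n(x')P_{x'}(y')},\qquad \psi_n(x)=h_n(x)\,\mathbb E[\varphi(X_t)\mid X_{\lceil n/2\rceil}=x,\ y'].$$

Then $\psi_{2u}=K\psi_{2u+1}$ and $\psi_{2u-1}=g_u\psi_{2u}/\eta_u(g_u)$. Hence $W_n\bar\nu_n(\psi_n)=W_{n-1}\nu^N_{n-1}(\psi_{n-1})$, and telescoping yields

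$$M_t(\varphi):=W_{2t}\pi_t^N(\varphi)-\pi_t(\varphi)=\sum_{n=1}^{2t}W_n(\nu_n^N-\bar\nu_n)(\psi_n).$$

Let $\tilde M_t(\varphi)$ be this sum with term $n$ multiplied by $\mathbf 1\{W_n\le2\}$. Split it as $M'+M''$ by restricting each $\psi_n$ to $S$ and to $S^c$. The terms of $M'$ are martingale differences. Lemma 1 and $\mathbb E[W_n\bar\nu_n]=\nu_n$ give

$$\mathbb E(M')^2\le\frac8{N^2}\sum_n\sum_{x\in S}\min\{N\nu_n(x),1\}h_n(x)^2,\qquad \mathbb E|M''|\le2\sum_n\nu_n(h_n\mathbf 1_{S^c}).$$

Now average over the record. Given the observations used by $\nu_n$, the variable $h_n(x)$ has mean one. It is at most $1/\nu_n(x)$, and by Jensen's inequality it is at most $\sum_{x'}\nu_n(x')A(x,x')$. Its conditional second moment is therefore at most $A_{\nu_n}(x)$. It follows that

$$\mathbb E\min\{1,\tilde M_t(\varphi)^2\}\le2\mathbb E(M')^2+2\mathbb E|M''|\le32T(\Lambda N^{-2}+e_S)=:\Delta.$$

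If $u$ is the first time with $W_{2u}>2$, then $\tilde M_u(1)=W_{2u}-1>1$, because the last term of $M_u(1)$ vanishes. So the probability that some $W_n$ with $n\le2t$ exceeds 2 is at most $T\Delta$. Outside that event, $\tilde M_t=M_t$ and

$$|\pi_t^N(\varphi)-\pi_t(\varphi)|\le|M_t(\varphi)|+|M_t(1)|.$$

The left side never exceeds 2, so $\mathcal E_t\le(4T+8)\Delta$. ∎

### B. Room Population Dynamics

**Theorem 3:** In the room model (4), let $1\le T\le N^{o(1)}$ and $T/T_*\to\lambda\in[0,\infty]$. The fully stratified filter satisfies

$$\max_{t\le T}(\mathcal E_t+\mathcal R_t)\le N^{-\max(2-\lambda,1)+o(1)}.$$

*Proof:* Take $\rho=T\lceil\ell^2\rceil$ and $S=\{0,\dots,\rho\}^D$. Then $|S|=N^{o(1)}$ and $e_S$ is negligible. For $\lambda\ge1$, the bound on $\mathcal E_t$ follows from $\Lambda\le N|S|$.

Let $\lambda<1$ and write $d=\|x-x'\|_1$. Couple the chains from $x$ and $x'$ by using the same arrivals. Subadditivity and concavity of $V$ give

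$$A(x,x')\le C_0^{2DT}e^{TDV(d/D)}\le C_0^{2DT}\exp\Big(TDv+\frac{Tv}{r}(d-Dr)^+\Big).$$

Here $TDv=(\lambda+o(1))\ell$ and $Tv/r=(T/T_*)w\le\theta$. Thus $A(x,x')\le N^{\lambda+o(1)}(1+N^{-1}e^{\theta d})$, and

$$\Lambda\le N^{\lambda+o(1)}\Big(|S|+\max_{u,\nu}\mathbb E\sum_{x,x'}\nu(x)\nu(x')e^{\theta\|x-x'\|_1}\Big).$$

Draw $\xi,\xi'$ independently from the random measure $\nu$. After averaging over the record, the pairs $(\xi_i,\xi_i')$ are independent across rooms, and each entry is $\mathrm{Pois}(u)$. Since $e^{\theta|\xi_i-\xi_i'|}\le e^{\theta\xi_i}+e^{\theta\xi_i'}$, (5) bounds the last expectation by $(2e^r)^D$. So $\Lambda\le N^{\lambda+o(1)}$, and Lemma 2 bounds $\mathcal E_t$.

For the mean, write $x_i=\min(x_i,\rho)+(x_i-\rho)^+$. The first part has MSE at most $\rho^2\mathcal E_t$. The second has negligible second moment under the law of $X_t$. For the particles, fairness shows that one prediction raises the largest $i$th coordinate by at least $z$ with probability at most $N/z!$. Resampling cannot raise it. The excess of that coordinate over $\rho$ thus also has negligible second moment. ∎

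For independent sampling, Lemma 1 holds with $N\nu(x)$ in place of the minimum. The same proof then gives the ordinary particle filter the bound $N^{-1+o(1)}$ on all these horizons.

## IV. LIMITS OF ANTICORRELATED PARTICLE FILTERING

We now consider an arbitrary fair filter in the room model. Suppose the counts suddenly report a large population and keep reporting it. The best explanation is an early burst of arrivals. Its posterior mass is initially below $1/N$, so the particles are unlikely to contain it. They can reach the reported population later, but late paths carry too little likelihood to replace the lost mass. The importance of a cutoff at mass $1/N$ is familiar from the work of Brunet and Derrida on fronts [12].

### A. A Rare Observation Record

Fix $0<\varepsilon\le1/(8D)$, put $\delta=\varepsilon^2/10$, and fix $p\in[2\varepsilon,1+4\varepsilon+\delta]$. Define

$$R=\lceil(1+4\varepsilon)r\rceil,\qquad a=\frac{\theta DR}{\ell},\qquad p_u=\frac{DuV(R)}{\ell}.$$

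Then $a\to1+4\varepsilon$ and $v\le V(R)\le2v$. Let $j$ and $t$ be the first integers with $p_j\ge\varepsilon$ and $p_t\ge p$. We have

$$p_j\to\varepsilon,\qquad p_t\to p,\qquad j<t,\qquad pT_*/2\le t\le pT_*+1. \tag{6}$$

Put $c_0=q(0)^D/3$. We treat two settings together.

- *Initial setting:* $k=0$, and both filters start from $\delta_0$ at time 0.
- *Late setting:* $k=\lceil wT_*\rceil$, and the two filters start at time $-k$ from arbitrary, possibly different, measures. Each gives mass at least $c_0$ to the origin.

The record is $y_u=0$ for $-k<u\le0$, followed by $y_u=\mathbf R:=(R,\dots,R)$ for $1\le u\le t$. The products $L_u,Z_u,Z_u^N$ now start at time $-k+1$. Note that $k+t\le w^2T_*$. All estimates below are uniform in the fair filter and the starting measures.

Let $b=r/\sqrt w$. In the late setting, put $m=\max_i\min_{-k<u\le0}|X_{u,i}|$, and call a path *regular* if $m\le b$. In the initial setting every path is regular. We claim that

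$$\mathbb E[(1+\|X_t\|_1)L_0;\ \text{irregular}]\quad\text{is negligible}. \tag{7}$$

Indeed, $L_0\le C_0^ke^{-kV(m)}$, and $\|X_t\|_1$ is at most $Dm$ plus the total number of arrivals. Also $(1+m)e^{-V(m)}\le\sum_{z=0}^me^{-V(z)}\le C_0$. So the expectation is at most $N^{o(1)}e^{-(k-1)V(b)}$. Finally, $(k-1)V(b)\ge(k-1)v/\sqrt w\ge\sqrt w\,\ell/(2D)$, which proves (7).

Measure progress toward $\mathbf R$ by

$$\sigma(x)=\frac1{DR}\sum_ix_i^+,\qquad \hat\sigma(x)=\frac1{DR}\sum_i\min(x_i^+,R).$$

On a regular path, $-b\le X_{u,i}\le b+X_{t,i}-X_{-k,i}$ for $0\le u\le t$. Since $\theta b=o(\ell)$, (5) gives

$$\mathbb E[N^{a\sigma(X_u)};\ \text{regular}]\le N^{o(1)}\qquad(0\le u\le t). \tag{8}$$

Paths are nondecreasing, and $V(z)\ge zV(R)/R$ for $0\le z\le R$. Hence every path satisfies

$$L_u\le N^{-p_u(1-\hat\sigma(X_{u'}))+o(1)}\qquad(0\le u\le u'\le t). \tag{9}$$

Also, $L_u$ is nonincreasing in $u$ and at most 1. Irregular paths are discarded below by (7).

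**Lemma 4:** Let $\Gamma=Z_t\pi_t(\mathbf R)$.

1. $Z_t\ge\Gamma\ge N^{-a-o(1)}$.
2. If $p\le1$, then $Z_t\le N^{-p+o(1)}$.
3. If $p=1+4\varepsilon+\delta$, then $\sum_i(m_t)_i\ge(1-o(1))DR$.

*Proof:* Let $n=\lceil r/v\rceil$. Since $n=O(r/v)$, (6) gives $n\le t$. Consider paths that stay at the origin until time 0, are at $\mathbf R$ at time $n$, and then stay there. Given the start, their probability in each room is

$$e^{-(k+t)}n^R/R!\ge e^{-(k+t)}(2v)^{-R}.$$

Their likelihood in each room is at least $C_0^{-(k+t)}e^{-nV(R)}$, and $nV(R)=O(r)$. Thus $\Gamma\ge e^{-DRw-o(\ell)}$, proving part 1.

If $p\le1$, then $p_t\le a$, and part 2 follows from (8) and (9).

For part 3, the same two estimates and part 1 give

$$\pi_t\big(N^{(p_t-a)(1-\hat\sigma)}\big)\le N^{-a+o(1)}/Z_t\le N^{o(1)}.$$

Since $p_t-a\to\delta>0$, Jensen's inequality yields $\pi_t(\hat\sigma)\to1$. By (7) and part 1, negative coordinates reduce $\sum_i(m_t)_i$ by at most $Db+o(1)=o(R)$. ∎

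Define $\Phi=\sigma\min\{1,N^{a(\sigma-1)}\}$. This function satisfies

$$\Phi(\mathbf R)=1,\qquad \Phi\le\min\{\sigma,N^{a(\sigma-1)}\},\qquad \sigma\le1-\delta+N^{a\delta}\Phi. \tag{10}$$

**Lemma 5:** On this record, every fair filter satisfies $\pi_t^N(\Phi)\le N^{p-a-8\delta}$ with probability at least $N^{-o(1)}$.

*Proof:* Let $B=[-b,2R]^D$ and $H=\{\sigma\ge1-\varepsilon\}$. We first prove

$$\mathbb E[Z_{u-1}^N\eta_u^N(B^c)]\le N^{-p_{u-1}-1/(2D)}\qquad(1\le u\le t), \tag{11}$$

$$\mathbb E[Z_j^N\pi_j^N(H)]\le N^{-1-2\varepsilon}, \tag{12}$$

$$\mathbb E[Z_t^N\pi_t^N(\Phi)\,\mathbf 1\{\pi_j^N(H)=0\}]\le N^{-a-10\delta+o(1)}. \tag{13}$$

On a regular path with $X_u\notin B$, some coordinate exceeds $2R$. At $X_u$ we then have $\sigma\ge\hat\sigma+1/D$, and so

$$p_{u-1}\hat\sigma\le a\sigma-1/D+\delta+o(1).$$

Now (2), (8) and (9) give (11). By (2) and (8), the left side of (12) is at most $N^{-a(1-\varepsilon)+o(1)}$. This proves (12), since $(1+4\varepsilon)(1-\varepsilon)>1+2\varepsilon$.

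For (13), apply (2) conditionally from time $j$. On the indicated event, $\pi_j^N$ equals its restriction to $H^c$. A second application of (2) bounds the left side by $\mathbb E[L_t\Phi(X_t);X_j\notin H]$. On $\{X_j\notin H\}$, (9) gives $L_t\le L_j\le N^{-\varepsilon^2+o(1)}$. Then (8) and (10) prove (13).

By Markov's inequality, outside an event of probability $(t+2)N^{-\delta}$, each variable in (11)–(13) is at most $N^\delta$ times its stated bound. Moreover, $Z_0^N\le1$ and

$$\mathbb EZ_0^N\ge c_0(q(0)/e)^{Dk}=:2\beta=N^{-o(1)}.$$

Hence $\mathbb P(Z_0^N\ge\beta)\ge\beta$. With probability at least $\beta/2$, both $Z_0^N\ge\beta$ and all the Markov bounds hold. We work on this event.

On $B$, for $1\le u\le t$, we have $g_u\ge G:=C_0^{-D}e^{-D(1+b/R)V(R)}$. Uniformly for $0\le u\le t$,

$$\beta(G/2)^u=N^{-p_u-o(1)}.$$

If $Z_{u-1}^N\ge\beta(G/2)^{u-1}$, the Markov bound for (11) gives $\eta_u^N(B)\ge1/2$, and so $Z_u^N\ge\beta(G/2)^u$. By induction, $Z_u^N\ge N^{-p_u-o(1)}$ for every $u\le t$.

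The Markov bound for (12) now gives

$$\pi_j^N(H)\le N^{-1-\varepsilon+\delta+o(1)}<1/N.$$

Every particle has mass $1/N$, so $\pi_j^N(H)=0$. The Markov bound for (13) then yields $\pi_t^N(\Phi)\le N^{p-a-9\delta+o(1)}$. ∎

**Lemma 6:** In either setting, draw the observations from the model, with the signal started from the optimal filter's starting measure.

1. If $p\le1$, then $\mathbb E\sum_x(\pi_t^N(x)-\pi_t(x))^2\ge N^{p-2-8\varepsilon-o(1)}$.
2. If $p=1+4\varepsilon+\delta$, then $\mathbb E\|m_t^N-m_t\|^2\ge N^{-1-4\varepsilon-o(1)}$.

*Proof:* Our record has probability $Z_t$. Restrict the expectations to this record and to the event of Lemma 5.

If $p\le1$, Lemma 4 gives $\pi_t(\mathbf R)\ge N^{p-a-o(1)}$, while $\pi_t^N(\mathbf R)\le\pi_t^N(\Phi)\le\pi_t(\mathbf R)/2$. The contribution to the error is at least

$$N^{-o(1)}Z_t\Big(\frac{\Gamma}{2Z_t}\Big)^2\ge N^{p-2a-o(1)}.$$

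If $p=1+4\varepsilon+\delta$, then (10) and $a\le2$ give $\pi_t^N(\sigma)\le1-\delta+o(1)$. Thus $\sum_i(m_t^N)_i\le(1-\delta+o(1))DR$. Part 3 of Lemma 4 implies $\|m_t^N-m_t\|\ge1$. The contribution is at least $N^{-o(1)}Z_t\ge N^{-a-o(1)}$. ∎

Estimate (13) is unchanged if $\pi_t^N$ is replaced by the weighted measure just before resampling. Lemma 6 therefore covers that estimator too.

### B. The Critical Horizon

**Theorem 7:** In the room model (4), let $1\le T\le N^{o(1)}$ and $T/T_*\to\lambda\in[0,\infty]$. With infima over all fair $N$-particle filters,

$$\inf\ \max_{t\le T}\mathcal E_t=N^{-\max(2-\lambda,1)+o(1)}.$$

If $\lambda>1$, then also

$$\inf\ \max_{t\le T}\mathcal R_t=N^{-1+o(1)}.$$

*Proof:* Theorem 3 gives the upper bounds. For the lower bounds, use the initial setting.

If $\lambda>0$, choose $0<p<\min(\lambda,1)$ and a small $\varepsilon$. Then $t\le T$ by (6). Apply (3) and part 1 of Lemma 6, and let $\varepsilon\downarrow0$ and $p\uparrow\min(\lambda,1)$.

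If $\lambda=0$, condition on $Y_1=0$, which has fixed positive probability. The mass of $\pi_1$ at $(z,0,\dots,0)$ is proportional to $q(-z)/z!$. By (4), consecutive masses have ratio at least $c/(z+1)$ for a constant $c>0$. The first mass not exceeding $1/(2N)$ occurs at $z=O(\ell)$, so it is at least $c'/(N\ell)$. Every multiple of $1/N$ differs from it by at least this amount. Hence $\mathcal E_1\ge N^{-2-o(1)}$.

If $\lambda>1$, choose $\varepsilon$ with $1+4\varepsilon+\delta<\lambda$. Apply part 2 of Lemma 6 and let $\varepsilon\downarrow0$. ∎

The barrier does not disappear after an initial transient.

**Theorem 8:** In the room model (4), fix $\gamma>0$. There are integers $n,n'=o(\log N)$ such that the following holds for all large $N$, every fair filter and every $s\ge1$. If $\mathcal E_s\le c_0^2$, then

$$\mathcal E_{s+n}\ge N^{-1-\gamma}\qquad\text{and}\qquad\mathcal R_{s+n'}\ge N^{-1-\gamma}.$$

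Consequently, for all large $N$, every fair filter satisfies

$$\liminf_{T\to\infty}\frac1T\sum_{s=1}^T\mathcal E_s\ge\tfrac12N^{-1-\gamma}.$$

*Proof:* We have $\mathbb E\,\pi_s(Y_s)=\mathbb P(X_s=Y_s)=3c_0$. If $\mathcal E_s\le c_0^2$, then (3) gives

$$\mathbb E\min\{\pi_s(Y_s),\pi_s^N(Y_s)\}\ge2c_0.$$

So with probability at least $c_0$, both filters give mass at least $c_0$ to $Y_s$.

Condition on such a history of observations and particles. The conditional law of $X_s$ is $\pi_s$. Translate $Y_s$ to the origin and rename time $s$ as $-k$. This is the late setting. Apply Lemma 6 with $8\varepsilon<\gamma$, once with $p=1$ and once with $p=1+4\varepsilon+\delta$. Let $n,n'$ be the two values of $k+t$. Averaging over histories and using (3) proves the first claim.

It follows that $\mathcal E_s+\mathcal E_{s+n}\ge N^{-1-\gamma}$ for every $s\ge1$, which proves the second. ∎

### C. Examples

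Solving $Dr\log V(r)=\log N$ gives the following horizons.

| Noise | $V(z)$ | Asymptotic value of $T_*$ |
|---|---|---|
| Power law, $\alpha>1$ | $\alpha\log(1+z)$ | $\log N/(\alpha D\log\log N)$ |
| Stretched exponential, $0<\alpha<1$ | $cz^\alpha$ | $c^{-1}(D^{-1}\log N)^{1-\alpha}(\alpha\log\log N)^\alpha$ |
| Laplace | $cz$ | $c^{-1}\log\log N$ |

For the room of [1] and $T\le N^{o(1)}$, the optimal error for bounded test functions is therefore

$$N^{o(1)}\min\Big\{\frac{(\log N)^{4T}}{N^2},\ \frac1N\Big\}.$$

Keeping a polynomial gain through $T$ observations, for bounded test functions or for the mean, requires $N\ge T^{(4-o(1))T}$. With Laplace noise, it requires a number of particles doubly exponential in $T$.

## V. CONCLUSION

In the room model, stratifying both steps attains the best exponent available to any fair filter, for bounded test functions on horizons $N^{o(1)}$. Beyond $T_*$, independent sampling attains the same exponent, also for the excess risk of the mean.

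The results concern exponents, and their $o(1)$ terms vanish slowly. They do not exclude constant-factor gains such as those observed in [1], or faster convergence on a typical fixed record. Filters that keep unequal weights after resampling, such as that of [13], lie outside the class considered. For the mean with $\lambda\le1$, we have proved only the upper bound of Theorem 3.

## REFERENCES

[1] P. A. Maginnis, M. West and G. E. Dullerud, "Application of variance reduction techniques for tau-leaping systems to particle filters," *Proc. 51st IEEE Conf. Decision and Control*, 2012.

[2] D. Crisan and A. Doucet, "A survey of convergence results on particle filtering methods for practitioners," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[3] G. Kitagawa, "Monte Carlo filter and smoother for non-Gaussian nonlinear state space models," *J. Comput. Graph. Statist.*, vol. 5, 1996.

[4] D. Crisan and T. Lyons, "Minimal entropy approximations and optimal algorithms," *Monte Carlo Methods Appl.*, vol. 8, 2002.

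[5] M. Gerber and N. Chopin, "Sequential quasi Monte Carlo," *J. R. Stat. Soc. B*, vol. 77, 2015.

[6] Y. Li, W. Wang, K. Deng and J. S. Liu, "Stratification and optimal resampling for sequential Monte Carlo," arXiv:2004.01975.

[7] F. Puchhammer, A. Ben Abdellah and P. L'Ecuyer, "Variance reduction with Array-RQMC for tau-leaping simulation of stochastic biological and chemical reaction networks," arXiv:2009.00337.

[8] M. Gerber, "Safety of particle filters: Some results on the time evolution of particle filter estimates," arXiv:2503.21334.

[9] P. Del Moral and M. Gerber, "A perturbation theory for Feynman–Kac models and their particle interpretations," arXiv:2610.21587.

[10] N. Golowich et al., "Reject, resample, repeat: Understanding parallel reasoning in language model inference," arXiv:2603.07887.

[11] P. Del Moral, *Feynman–Kac Formulae*. Springer, 2004.

[12] É. Brunet and B. Derrida, "Shift in the velocity of a front due to a cutoff," *Phys. Rev. E*, vol. 56, 1997.

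[13] P. Fearnhead and P. Clifford, "On-line inference for hidden Markov models via particle filters," *J. R. Stat. Soc. B*, vol. 65, 2003.
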